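# A Short Proof of the Small-Distortion Formula for Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farnoud, Schwartz, and Bruck determined the rate-distortion function of permutations of length $n$ in the Kendall $\tau$-metric, to within $O(\lg n/n)$ bits per symbol, for distortions $D<n$ and $D=cn+O(1)$. Their result covers the worst case and the average over a uniform permutation. We prove it, with a smaller explicit constant, by one counting argument that needs neither coefficient asymptotics nor a division into cases. The same argument closes the gap between their bounds for $D=cn^{1+\alpha}+O(n)$, where $c>0$ and $0<\alpha<1$ are fixed. Separately, we derive their Chebyshev-metric bounds, for $D/n$ fixed in $(0,1)$, without using permanents.

## I. Introduction

A ranking algorithm that makes few comparisons has few possible outputs. If it is to come within distance $D$ of the true ranking, always or on average, these outputs must form a good covering of the set of permutations. The least size of such a covering therefore limits every approximate sorting algorithm. It also gives the number of bits needed to store a ranking approximately.

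For the Kendall $\tau$-metric, Wang, Mazumdar, and Wornell [14] gave upper and lower bounds on this size, which do not meet for small distortion. The main result of Farnoud, Schwartz, and Bruck [5] closes that gap. If $M$ is the least size of a code with worst-case or average distortion $D\ge1$, and $\delta=D/n$, then

$$\frac1n\lg\frac{M}{n!}=-\lg\frac{(1+\delta)^{1+\delta}}{\delta^\delta}+O\!\left(\frac{\lg n}{n}\right) \tag{1}$$

for $D<n$, and for $D=cn+O(1)$ with $c>0$ fixed [5, Lemmas 7 and 10]. For $D<n$ the error term is explicit [5, Theorems 5 and 6]. The later paper [15, Remark 6] quotes this result, and we know of no other proof of it.

The difficulty is to bound the size of a ball from below. For $D<n$, the proof in [5] truncates the Knuth–Netto formula, which rests on Euler's pentagonal number theorem. For $D=cn+O(1)$, it combines a theorem of Milenkovic and Compton on coefficients of products of power series with an estimate for the partition function.

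We replace both arguments by one observation. Choose nonnegative integers $y_1,\dots,y_n$ with sum $D$ uniformly at random. By symmetry, the expected number of indices that violate the inversion-vector condition $y_i<i$ is

$$\sum_{i=1}^n\Pr(y_i\ge i)=\sum_{i=1}^n\Pr(y_1\ge i)\le \mathbb E\,y_1=\delta .$$

For bounded $\delta$, erasing these few entries loses only a polynomial factor in the count. Apart from the inversion-vector bijection, the resulting proof of (1) uses only the inequalities of Markov and Jensen and a textbook estimate of a binomial coefficient.

The comparison of inversion vectors with unrestricted vectors is not new. It gives the upper bound on the ball in [5]. The closest work we know is that of Acan and Pittel [1] and Bevan [3, Proposition 9 and Corollary 10]. For superlinear $D$, they use tail estimates to show that violations are unlikely beyond a suitably chosen prefix. Here violations are allowed and symmetry counts them, so neither tail estimates nor a prefix are needed.

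Section II fixes notation, and Section III proves two standard covering bounds. Section IV treats the Kendall $\tau$-metric. The whole proof of (1) consists of Lemmas 1–3, Theorem 4, and the substitution in Lemma 5. Section V, which that proof does not use, treats the Chebyshev bounds of [5]. We do not revisit the code construction of [5].

## II. Preliminaries and Definitions

Let $\mathbb S_n$ be the set of permutations of $[n]=\{1,\dots,n\}$, with identity $\mathrm{Id}$, and write $\lg=\log_2$. The Kendall distance $\mathsf d_K(\pi,\sigma)$ is the least number of adjacent swaps that turn $\pi$ into $\sigma$. The Chebyshev distance is $\mathsf d_C(\pi,\sigma)=\max_i|\pi(i)-\sigma(i)|$. Each is invariant under multiplication on one side, so the number of permutations at a given distance from a center is the same for all centers. We write $\mathsf B(D)$ for the size of a ball of radius $D$. Throughout, $n$ and $D$ are positive integers and $\delta=D/n$.

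For a nonempty code $C\subseteq\mathbb S_n$, put $\mathsf d(\pi,C)=\min_{\sigma\in C}\mathsf d(\pi,\sigma)$. Let $\hat{\mathsf M}(D)$ be the least size of a code with $\mathsf d(\pi,C)\le D$ for every $\pi$. Let $\bar{\mathsf M}(D)$ be the least size of a code for which the mean of $\mathsf d(\pi,C)$ over $\mathbb S_n$ is at most $D$. Thus $\bar{\mathsf M}(D)\le\hat{\mathsf M}(D)$. Following [5], set

$$\hat{\mathsf R}(D)=\frac1n\lg\hat{\mathsf M}(D),\qquad \hat{\mathsf A}(D)=\frac1n\lg\frac{\hat{\mathsf M}(D)}{n!},$$

and define $\bar{\mathsf R}$ and $\bar{\mathsf A}$ from $\bar{\mathsf M}$ in the same way. We abbreviate

$$h(\delta)=\lg\frac{(1+\delta)^{1+\delta}}{\delta^\delta}.$$

Two textbook facts will be used. First, setting $x_i=|\{j<i:\pi(j)>\pi(i)\}|$ gives a bijection from $\mathbb S_n$ to the set of inversion vectors

$$\mathbb X_n=\{x\in\mathbb Z^n: 0\le x_i<i\text{ for all }i\},$$

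and $\mathsf d_K(\pi,\mathrm{Id})=\sum_i x_i$ [8, Section 5.1.1].

Second, $\binom m{pm}\ge 2^{mH(p)}/\sqrt{8mp(1-p)}$ when $0<p<1$ and $pm$ is an integer, where $H$ is the binary entropy function [9, Chapter 10, Lemma 7]. For $m=n+D$ and $pm=D$ we have $mH(p)=nh(\delta)$ and $mp(1-p)\le n$, so

$$\binom{n+D}{D}\ge\frac{2^{nh(\delta)}}{\sqrt{8n}}. \tag{2}$$

## III. Non-asymptotic Bounds

The two lemmas of this section hold for either metric. The first is a form of Shannon's lower bound [11]. It handles average distortion directly, without a ball estimate.

**Lemma 1.** *For $0<q<1$,*

$$\bar{\mathsf M}(D)\ge\frac{n!\,q^D}{\sum_{\pi\in\mathbb S_n}q^{\mathsf d(\pi,\mathrm{Id})}}.$$

*Proof:* Let $C$ have average distortion at most $D$. Since $t\mapsto q^t$ is convex and decreasing,

$$n!\,q^D\le\sum_\pi q^{\mathsf d(\pi,C)}\le\sum_{\sigma\in C}\sum_\pi q^{\mathsf d(\pi,\sigma)}=|C|\sum_\pi q^{\mathsf d(\pi,\mathrm{Id})}.\qquad\blacksquare$$

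The second is Stein's bound [12]. We give the usual argument for dominating sets [2, Section 1.2].

**Lemma 2.** *We have $\hat{\mathsf M}(D)\le n!\,(1+\ln\mathsf B(D))/\mathsf B(D)$.*

*Proof:* Write $B=\mathsf B(D)$. Select each permutation independently with probability $p=(\ln B)/B$. Then add every permutation that has no selected one within distance $D$. A given permutation is added with probability $(1-p)^B\le1/B$, so the resulting covering has expected size at most $n!\,(p+1/B)$. $\blacksquare$

## IV. The Kendall $\tau$-Metric

All quantities in this section refer to $\mathsf d_K$. We prove one estimate valid for every $n$ and $D$, and then specialize it.

### A. Non-asymptotic Results

Let $Y$ be the set of nonnegative integer vectors of length $n$ with sum $D$, and put

$$N=|Y|=\binom{n+D-1}{D}=\frac1{1+\delta}\binom{n+D}{D}. \tag{3}$$

**Lemma 3.** *With $k=\lfloor\delta\rfloor$,*

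$$\frac{N}{(1+\delta)(nD)^k}\le\mathsf B(D)\le N.$$

*Proof:* Identify the ball with $\{x\in\mathbb X_n:\sum_ix_i\le D\}$. Replacing $x_1=0$ by $D-\sum_i x_i$ embeds it in $Y$, which gives the upper bound.

Now choose $y\in Y$ uniformly. Call an index $i\ge2$ an *overflow* if $y_i\ge i$, and let $Z$ be the number of overflows. The coordinates of $y$ are identically distributed with mean $\delta$. Also,

$$\Pr(y_1\ge1)=\frac1N\binom{n+D-2}{D-1}=\frac{D}{n+D-1}\ge\frac{\delta}{1+\delta}.$$

Since $\mathbb E\,y_1=\sum_{i\ge1}\Pr(y_1\ge i)$, it follows that

$$\mathbb E Z=\sum_{i=2}^n\Pr(y_1\ge i)\le\delta-\frac\delta{1+\delta}=\frac{\delta^2}{1+\delta}.$$

Markov's inequality gives $\Pr(Z>\delta)\le\delta/(1+\delta)$. Hence at least $N/(1+\delta)$ vectors in $Y$ have at most $k$ overflows.

In each of these vectors, replace $y_1$ and the overflowing entries by zero. The result $x$ lies in the ball. We can recover $y$ from $x$ and the list of pairs $(i,y_i)$ at the overflows, because the sum $D$ then determines $y_1$. Pad this list with blanks to length $k$. Each item has at most $(n-1)D+1\le nD$ possible values, so each $x$ arises at most $(nD)^k$ times. $\blacksquare$

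**Theorem 4.** *For all positive integers $n$ and $D$, with $\delta=D/n$,*

$$-h(\delta)\le\bar{\mathsf A}(D)\le\hat{\mathsf A}(D)\le-h(\delta)+\frac{3\lg n+9}{2n}+\frac{\lfloor\delta\rfloor\lg(8nD)}{n}.$$

*Proof:* For $0<q<1$ we have

$$\sum_\pi q^{\mathsf d_K(\pi,\mathrm{Id})}=\sum_{x\in\mathbb X_n}q^{x_1+\dots+x_n}\le(1-q)^{-n}.$$

Lemma 1 with $q=\delta/(1+\delta)$ therefore gives $\bar{\mathsf M}(D)/n!\ge q^D(1-q)^n=2^{-nh(\delta)}$.

For the upper bound, $\mathsf B(D)\le N\le2^{n+D-1}$ implies $1+\ln\mathsf B(D)\le n(1+\delta)$. Lemmas 2 and 3, with (2) and (3), now give

$$\frac{\hat{\mathsf M}(D)}{n!}\le\frac{n(1+\delta)^3(nD)^k}{\binom{n+D}{D}}\le(8n)^{3/2}(8nD)^k\,2^{-nh(\delta)},$$

where $k=\lfloor\delta\rfloor$ and the last step uses $1+\delta\le k+2\le2^{k+1}$. Take logarithms and divide by $n$. $\blacksquare$

The lower bound contains [5, Theorem 5] and removes the term $-(\lg n)/n$ from its average-case part. For $\delta<1$ the last term of the upper bound vanishes, and we obtain the corresponding bound of [5, Theorem 6] with $9$ in place of $12$.

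### B. Small Distortion

The next lemma contains (1), that is, both Lemma 7 and Lemma 10 of [5].

**Lemma 5.** *Fix $c>0$. Uniformly for $1\le D\le cn$, both $\hat{\mathsf A}(D)$ and $\bar{\mathsf A}(D)$ equal $-h(\delta)+O(\lg n/n)$. For $D=cn+O(1)$, both equal $-h(c)+O(\lg n/n)$.*

*Proof:* When $\delta$ is bounded, the error in Theorem 4 is $O(\lg n/n)$. If $\delta=c+O(1/n)$, then also $h(\delta)=h(c)+O(1/n)$, since $h$ is differentiable at $c$. $\blacksquare$

*Remark.* The proof in [5] passes through the limit

$$\frac{\mathsf B(D)}N\to\prod_{i\ge2}(1-\rho^i)>0,\qquad \rho=\frac c{1+c},$$

for $D=cn+O(1)$ [5, Theorem 9]. We did not need this limit, but it too can be read from the random vector $y$. The embedding in Lemma 3 shows that $\mathsf B(D)/N=\Pr(Z=0)$. Let $S\subseteq\{2,\dots,n\}$ have sum $s$. Subtracting $i$ from $y_i$ for each $i\in S$ shows that all indices of $S$ overflow with probability

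$$\prod_{j=0}^{s-1}\frac{D-j}{n+D-1-j}$$

if $s\le D$, and with probability $0$ otherwise. For fixed $S$ this tends to $\rho^s$. For fixed $\theta\in(\rho,1)$ and large $n$, it is at most $\theta^s$ for every $S$. Since $\prod_{i\ge2}(1+\theta^i)<\infty$, inclusion–exclusion and dominated convergence give the limit.

### C. Medium Distortion

In this regime the bounds of [5, Lemma 11] differ by $\lg e+o(1)$ bits per symbol. Theorem 4 shows that the lower one is asymptotically exact.

**Lemma 6.** *Fix $c>0$ and $0<\alpha<1$. For $D=cn^{1+\alpha}+O(n)$, both $\hat{\mathsf A}(D)$ and $\bar{\mathsf A}(D)$ equal*

$$-\lg(ecn^\alpha)+O\!\left(n^{-\alpha}+n^{\alpha-1}\lg n\right).$$

*Proof:* Here $\delta=cn^\alpha+O(1)$, so

$$h(\delta)=\lg\delta+(1+\delta)\lg(1+1/\delta)=\lg(ecn^\alpha)+O(n^{-\alpha}).$$

The error in Theorem 4 is $O(n^{\alpha-1}\lg n)$. $\blacksquare$

### D. Large Distortion

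When $D$ has order $n^2$, the upper bound of Theorem 4 is weak. The argument of [5] for this regime is already short, and we recall it only for completeness.

Let $n\ge3$, $1\le\delta<n$, and $m=\lfloor1+\delta\rfloor$. The inversion vectors with all entries less than $m$ lie in the ball, so $\mathsf B(D)\ge m!\,m^{n-m}\ge m^ne^{-m}\ge1$. As $(1+\ln t)/t$ decreases for $t\ge1$, Lemma 2 yields the remaining part of [5, Theorem 6]:

$$\hat{\mathsf A}(D)\le-\lg m+\frac1n\lg(ne^m\ln m).$$

For $D=cn^2+O(n)$ with fixed $0<c<1/2$, this and the lower bound of Theorem 4 give [5, Lemma 12]:

$$-\lg(ecn)+O(1/n)\le\hat{\mathsf A}(D)\le-\lg(cn)+c\lg e+O(\lg n/n).$$

## V. The Chebyshev Metric

All quantities now refer to $\mathsf d_C$. Fix a rational $\delta\in(0,1)$, and let $n\to\infty$ through values for which $D=\delta n$ is an integer. Theorem 16 of [5] places both rates between $R_-$ and $R_+$, up to $O(\lg n/n)$, where

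$$R_-=\begin{cases}\lg\frac1{2\delta}+2\delta\lg\frac e2,&\delta\le\frac12,\\ 2\delta\lg\delta+2(1-\delta)\lg e,&\delta\ge\frac12,\end{cases}
\qquad
R_+=\begin{cases}\lg\frac1{2\delta}+2\delta,&\delta\le\frac12,\\ 2(1-\delta),&\delta\ge\frac12.\end{cases}$$

Its proof uses the Brégman and van der Waerden inequalities for permanents. We show that laws of large numbers suffice.

The method is the change of measure familiar from large deviations of random permutations [13], [6], [4]. The density $f$ below is a continuous version of a matrix of Kløve [7]. The upper bound itself is not new: Schwartz and Vontobel [10] obtain it, or better, from van der Waerden's inequality.

**Theorem 7.** *For fixed rational $0<\delta<1$ and $D=\delta n$,*

$$R_-<\liminf_n\bar{\mathsf R}(D)\le\limsup_n\hat{\mathsf R}(D)\le\lg\frac1{2\delta}+\delta<R_+.$$

*In particular, both rates lie between $R_-$ and $R_+$ for all sufficiently large admissible $n$.*

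*Proof:* Put $\beta=\mathsf B(D)/n!$. By Markov's inequality, a code of average distortion at most $D$ has at least $n!/(D+1)$ permutations within distance $D$, so $\bar{\mathsf M}(D)\ge1/((D+1)\beta)$. With Lemma 2, this shows that both rates equal $-\frac1n\lg\beta+o(1)$.

Take independent points $(U_i,V_i)$, $i\in[n]$, from a density on $[0,1]^2$ with uniform marginals. Let $\pi$ send the rank of $U_i$ to the rank of $V_i$, and let $E$ be the event $\mathsf d_C(\pi,\mathrm{Id})\le D$. For $\varepsilon>0$, let $G$ be the event that every $U_i$ and every $V_i$ is within $\varepsilon$ of its rank divided by $n$. The probability of $G$ tends to $1$, because empirical distribution functions converge uniformly (the Glivenko–Cantelli theorem).

Write $P_0$ for probability under the constant density. Under $P_0$, the permutation $\pi$ is uniform and independent of the pair of unordered sets $\{U_i\}$, $\{V_i\}$. In particular, $P_0(E)=\beta$.

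*Lower bound.* Let $\ell(u)\in[\delta,1]$ be the length of $[u-\delta,u+\delta]\cap[0,1]$. Then

$$\int_0^1\lg\ell(u)\,du=\begin{cases}(1-2\delta)\lg(2\delta)+2\int_\delta^{2\delta}\lg t\,dt,&\delta\le\frac12,\\ 2\int_\delta^1\lg t\,dt,&\delta\ge\frac12,\end{cases}$$

and both expressions equal $-R_-$. Put $w(u,v)=(\ell(u)\ell(v))^{-1/2}$, and let $\kappa(t)$ be the integral of $w$ over the part of the square where $|u-v|\le t$. By the AM–GM inequality,

$$\kappa(\delta)<\iint_{|u-v|\le\delta}\frac12\left(\frac1{\ell(u)}+\frac1{\ell(v)}\right)du\,dv=1.$$

The inequality is strict because $\ell$ is strictly increasing near $0$. By continuity, we may fix $\varepsilon>0$ with $2^\varepsilon\kappa(\delta+2\varepsilon)<1$.

Let $G'$ be the part of $G$ on which $\prod_iw(U_i,V_i)\ge2^{n(R_--\varepsilon)}$. This event depends only on the two unordered sets, so under $P_0$ it is independent of $E$. By the law of large numbers, $P_0(G')\ge\frac12$ for large $n$. On $E\cap G'$, every $|U_i-V_i|$ is at most $\delta+2\varepsilon$. Integrating the product over $E\cap G'$ therefore gives

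$$\tfrac12\,\beta\,2^{n(R_--\varepsilon)}\le\kappa(\delta+2\varepsilon)^n.$$

By the choice of $\varepsilon$, we get $\liminf(-\frac1n\lg\beta)>R_-$.

*Upper bound.* Now take any $0<\varepsilon<\delta/2$, put $a=\delta-2\varepsilon$, and sample from

$$f(u,v)=\frac{\mathbf 1[|u-v|\le a]+\mathbf 1[u+v\le a]+\mathbf 1[u+v\ge2-a]}{2a}.$$

For each $u$, the last two terms restore exactly the lengths that $[u-a,u+a]$ loses outside $[0,1]$. Since $f$ is symmetric, both marginals are uniform. The density is supported on the band $|u-v|\le a$. It equals $1/a$ on two corner triangles of total area $a^2$, and $1/(2a)$ on the rest of the band. Hence the mean of $\lg f$ under $f$ is $I=\lg\frac1{2a}+a$.

Let $G''$ be the part of $G$ on which $0<\prod_if(U_i,V_i)\le2^{n(I+\varepsilon)}$. For large $n$, its probability under $f$ is at least $\frac12$. On $G''$, the ranks of $U_i$ and $V_i$ differ by at most $(a+2\varepsilon)n=D$, so $G''\subseteq E$. Consequently,

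$$\tfrac12\le2^{n(I+\varepsilon)}P_0(G'')\le2^{n(I+\varepsilon)}\beta .$$

Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\limsup(-\frac1n\lg\beta)\le\lg\frac1{2\delta}+\delta$.

This value is plainly below $R_+$ for $\delta\le\frac12$. On $[\frac12,1]$ it is convex in $\delta$, with endpoint values $\frac12$ and $0$. It is therefore at most $1-\delta<R_+$ for $\frac12\le\delta<1$. $\blacksquare$
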